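\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{result}{Main Result}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tail}{\operatorname{tail}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}

\title{The Critical Points of Barely Overparameterized ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A ReLU network can have critical points on the kinks of its loss, where results about differentiable minima do not apply. We consider $N$ Gaussian inputs and one hidden layer with $N^{1+o(1)}$ parameters. We describe all critical points, smooth or not, in a ball of relative radius $N^{-o(1)}$ around a random initialization, simultaneously for all labels. With leaky ReLUs each of them is a global minimum. With ReLUs and the hinge loss each of them solves all but $o(N)$ data points, and the remaining points are dead. The exponent in the parameter count is optimal. The ball is also large enough for training: subgradient flow fits every label with leaky ReLUs and the exponential loss, and all but a vanishing fraction with ReLUs and the hinge loss. The proof combines Fourier analysis with a volume bound for neighborhoods of polynomial sublevel sets.
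\end{abstract}

\section{Introduction}

In experiments, gradient descent fits arbitrary labels almost as soon as a network has more parameters than data points \cite{OS}. One would like to explain this through the loss surface. For piecewise linear networks, Laurent and von Brecht \cite{LvB} identified the obstacle. Under the hinge loss the surface is piecewise multilinear, so a local minimum outside the flat regions must lie on a kink. They described the nonsmooth critical points of a one-hidden-layer network when the data are linearly separable. With leaky ReLUs every nontrivial critical point is optimal, and with ReLUs a data point can remain unsolved only by being dead. We prove that the same dichotomy holds for \emph{arbitrary} labels, at essentially the smallest possible network size, in a region large enough for training to take place.

Let $\sigma_\alpha(t)=\max(t,\alpha t)$ with $\alpha\in[0,1)$ fixed. The inputs $x_1,\dots,x_N$ are independent $\mathcal N(0,I_d)$ vectors. A network with $K$ hidden neurons and parameters $\omega=(W,v)$ has outputs and loss
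\begin{equation}\label{net}
\hat y_i=\frac1{\sqrt K}\sum_{k=1}^K v_k\,\sigma_\alpha(\ip{w_k}{x_i}),\qquad \Loss(\omega)=\sum_{i=1}^N\ell_i(\hat y_i).
\end{equation}
The initialization $\omega^0$ has independent $w_k^0\sim\mathcal N(0,I_d/d)$ and $v_k^0\sim\mathcal N(0,1)$. Informally, for $N^{o(1)}\le d\le N$ and $Kd\ge N^{1+o(1)}$, the following hold with high probability, for all labels at once.

\begin{result}
Within distance $N^{-o(1)}\|\omega^0\|$ of $\omega^0$, every critical point of a leaky ReLU network is a global minimum. For a ReLU network with the hinge loss, every critical point in this ball solves all but $o(N)$ data points, and the unsolved points are dead.
\end{result}

\begin{result}
Subgradient flow from $\omega^0$ classifies every point correctly for leaky ReLUs and the exponential loss. It reaches training error $o(1)$ for ReLUs and the hinge loss.
\end{result}

The exponent of $N$ cannot be lowered. With fewer than $N$ parameters, $\omega^0$ is itself a sub-optimal critical point of the square loss for suitable labels. Fitting all sign patterns requires $Kd\gtrsim N/\log N$, by the bound on the VC dimension \cite{BHLM}.

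Both results come from an estimate for individual neurons, stated in Section 2. Section 3 applies it to critical points and Section 4 to training. Section 5 treats multiple classes and further layers.

Earlier descriptions of the loss surface with few parameters concern differentiable minima \cite{SC,SH,KMTM}. Some restriction on the region is unavoidable, since sub-optimal local minima can occur at every width \cite{YSJ}. For training, the closest work is by Oymak and Soltanolkotabi \cite{OS}. For random inputs with $d\le N\le cd^2$ and the square loss, they prove convergence when $Kd\gtrsim N^2$ for smooth activations and $Kd\gtrsim N^4/d^2$ for ReLUs. They leave the gap to $Kd\gtrsim N$ open. Later guarantees use a layer with at least $N$ neurons \cite{Ng}, inputs of dimension large compared with $N$ \cite{DBP}, or an assumed margin for the tangent kernel \cite{JT,Tel}. The tangent kernel \emph{at} initialization is well conditioned with nearly $N$ parameters \cite{MZ,BAM}. Training at that size is proved in \cite{Dan,BAM} by duplicating neurons and enlarging the output weights, which keeps the network close to its linearization; see also \cite{MOSW}. Daniely \cite{Dan} asks what happens under ordinary Gaussian initialization. We use no duplication or enlargement, and never compare the network with its linearization. All proofs are in the appendix.

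\section{Structure of the Gradient}

Throughout we write
\[
L=\log N,\quad R=e^{\sqrt L},\quad \delta=R^{-500},\quad s=\lfloor d/R\rfloor,\quad K_0=R^{500}N/d .
\]
Every fixed power of $R$ is $N^{o(1)}$, and we have not optimized these powers. We assume that $N$ is large in terms of $\alpha$ and that
\begin{equation}\label{standing}
R^{1100}\le d\le N,\qquad R^{1100}N/d\le K\le e^{R}.
\end{equation}
The upper bound on $K$ exceeds every polynomial in $N$. ``With high probability'' means with probability $1-O(1/N)$ over the inputs and the initialization. Labels and losses may be chosen after both.

\subsection{Residuals and Subgradients}

We call the loss in \eqref{net} \emph{admissible} if each $\ell_i:\R\to[0,\infty)$ is convex and is either differentiable or monotone. This covers the hinge loss $\max(0,1-y_i\hat y_i)$ as well as the square, logistic and exponential losses. For $\lambda\in\R^N$ put
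\[
G_\lambda(w)=\Big\{\sum_i\lambda_ia_ix_i:\ a_i\in\partial\sigma_\alpha(\ip w{x_i})\Big\},
\]
where $\partial\sigma_\alpha(0)=[\alpha,1]$. Let $\G(\omega)$ be the set of vectors whose $w_k$ and $v_k$ components are
\begin{equation}\label{grad}
K^{-1/2}v_k\,g_k\qquad\text{and}\qquad K^{-1/2}\sum_i\lambda_i\sigma_\alpha(\ip{w_k}{x_i})
\end{equation}
for some $\lambda_i\in\partial\ell_i(\hat y_i)$ and $g_k\in G_\lambda(w_k)$. We call $\lambda$ the \emph{residual}. The set $\G(\omega)$ is convex, because no interval $\partial\ell_i(\hat y_i)$ contains numbers of both signs. By the sum and chain rules \cite[Section 2.3]{Cl} it contains the Clarke subdifferential of $\Loss$. We call $\omega$ \emph{critical} if $0\in\G(\omega)$. All Clarke critical points, and hence all local minima, are critical in this sense.

\subsection{Responsive Neurons}

At a critical point a single residual must cancel the gradient of every neuron with $v_k\ne0$. We ask how many neurons one residual can stop in this way. Let $\tail(\lambda)$ be the Euclidean norm of $\lambda$ after its $s$ entries of largest modulus are deleted.

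\begin{definition}
Neuron $k$ is \textbf{responsive} to $\lambda$ if
\begin{equation}\label{resp}
\|g\|\ \ge\ R^{-3}\sqrt d\,\tail(\lambda)-N^{-2}\|\lambda\|
\end{equation}
for every $w$ with $\|w-w_k^0\|\le\delta$ and every $g\in G_\lambda(w)$.
\end{definition}

\begin{theorem}[Few Neurons Can Be Stopped]\label{main}
With high probability, for every subspace $U\subset\R^N$ of dimension $M\le\delta d$, all but at most $MK_0$ neurons are responsive to every $\lambda\in U$.
\end{theorem}

The case $M=1$ suffices for scalar outputs, and there the count is sharp up to $N^{o(1)}$. Indeed, stopping any $\lfloor N/(2d)\rfloor$ neurons at their initial positions imposes at most $N/2$ linear conditions on $\lambda$. A vertex of the resulting section of $[-1,1]^N$ has at least $N/2$ entries of modulus one, so it violates \eqref{resp}. The content of the theorem is that letting each neuron search a ball, including all the kinks inside it, gains almost nothing over this dimension count.

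The tail cannot be replaced by the full norm. When $\alpha=0$, a displacement of $W$ of order $\sqrt{K/d}$ switches off every neuron on $x_1$ and makes the tangent kernel singular. Thus the usual strategy of keeping its least eigenvalue positive is unavailable in our ball. Leaky ReLUs cannot switch off, and this gives a bound with no exceptional entries.

\begin{corollary}\label{ellone}
Let $\alpha>0$. With high probability, whenever neuron $k$ is responsive to $\lambda$, all the vectors $g$ in \eqref{resp} satisfy $\|g\|\ge R^{-4}\sqrt{d/N}\,\|\lambda\|_1$.
\end{corollary}

The proof of Theorem \ref{main} has three main steps. First we split $\sigma_\alpha'$ into low and high frequencies, and show that the high frequencies contribute little anywhere near a typical $w^0$. Next we show that the low-frequency gradient is small only on a set of measure $\exp(-d/N^{o(1)})$. This does not suffice, since a set of small measure can come close to every point. In the last step we approximate the low-frequency gradient by polynomials and use B\'ezout's theorem to show that a neighborhood of this set is still small.

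\section{Critical Points}

Put $r_0=\delta\sqrt K/10$ and
\[
\B=\{\omega:\|\omega-\omega^0\|\le r_0\}.
\]
Since $\|\omega^0\|$ is close to $\sqrt{2K}$, this ball has relative radius $N^{-o(1)}$.

\medskip\noindent\textbf{The leaky case ($0<\alpha<1$).} Here $\B$ contains no sub-optimal critical point, and it does contain global minima.

\begin{theorem}[Leaky Networks]\label{leaky}
Let $\alpha>0$. With high probability the following hold.
\begin{enumerate}
\item[(i)] For every admissible loss, every critical point in $\B$ minimizes each term $\ell_i$ over $\R$. In particular it is a global minimum, and for the hinge or square loss it has $\Loss=0$.
\item[(ii)] For every $y\in[-R,R]^N$ there is a continuous path in $\B$, starting at $\omega^0$, along which the output vector traverses the straight segment from $\hat y(\omega^0)$ to $y$ at constant speed.
\end{enumerate}
\end{theorem}

Every convex loss minimized at $y$ is non-increasing along the path in (ii).

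\medskip\noindent\textbf{The ReLU case ($\alpha=0$).} Call a data point \emph{unsolved} if its hinge loss is positive.

\begin{theorem}[ReLU Networks]\label{relu}
Let $\alpha=0$. With high probability, for all labels $y\in\{\pm1\}^N$, every critical point of the hinge loss in $\B$ has at most $d/R$ unsolved points. If $x_i$ is unsolved, then for every $k$ either $\ip{w_k}{x_i}\le0$ or $v_k=0$.
\end{theorem}

The last conclusion is the one obtained for linearly separable data in \cite[Theorem 6]{LvB}. Here it holds for all labels, and it comes with a bound on the number of dead points.

\section{Training by Subgradient Flow}

A \emph{trajectory} is a locally absolutely continuous curve with $\omega(0)=\omega^0$ and $\dot\omega\in-\G(\omega)$ almost everywhere. Trajectories exist for all time but need not be unique. The next two theorems hold for all of them, and remain true if $v$ is frozen. Put $\mu=R^{-5}\sqrt{d/N}$.

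\begin{theorem}[Fitting Every Label]\label{train}
Let $\alpha>0$. With high probability the following hold.
\begin{enumerate}
\item[(i)] Let $y\in\{\pm1\}^N$ and $\ell_i(z)=e^{-y_iz}$. Then $y_i\hat y_i\ge1$ for all $i$ at all times $t\ge3/\mu^2$, and $\Loss\to0$. Subgradient descent with any sufficiently small constant step also reaches a point where all $y_i\hat y_i\ge1$.
\item[(ii)] Let $y\in[-R,R]^N$ and $\ell_i(z)=\cosh(z-y_i)-1$. Then $\Loss(\omega(t))\le e^{-2\mu^2t}\Loss(\omega^0)$, and $\omega(t)$ converges to a point of $\B$ with $\hat y=y$.
\end{enumerate}
\end{theorem}

In (i) the flow thus reaches zero hinge loss in finite time. Both losses grow exponentially, which prevents a few points from acquiring very large errors. For the hinge loss itself we obtain a weaker conclusion, which however includes ReLUs.

\begin{theorem}[Fitting Almost Every Label]\label{hinge}
Let $\alpha\in[0,1)$ and $t_*=r_0^2/(2NL)$. With high probability, for all $y\in\{\pm1\}^N$, the number $n(t)$ of unsolved points along any trajectory of the hinge loss satisfies
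\[
\frac1{t_*}\int_0^{t_*}\frac{n(t)}N\,dt\ \le\ \frac d{RN}+\frac{R^{1007}N}{Kd}\ \le\ \frac2R .
\]
\end{theorem}

\section{Multi-Class and Deep Structure}

The multi-class results of \cite{LvB} require a modified training objective. The subspace form of Theorem \ref{main} lets us keep the original one. Let
\[
z_i=K^{-1/2}V\sigma_\alpha(Wx_i)\in\R^M,\qquad \hat y_i=h(z_i),
\]
where $V^0\in\R^{M\times K}$ has independent standard Gaussian entries. The map $h$ is either the identity or a composition of any number of trainable layers $z\mapsto A\sigma_\alpha(z)+b$. The terms $\ell_i$ may be any convex functions of the output vector, such as the multi-class hinge loss.

\begin{theorem}[Several Outputs and Further Layers]\label{deep}
Let $\alpha>0$, $M\le\delta d$ and $Kd\ge R^{1100}NM$. With high probability, every local minimum at which
\[
\|W-W^0\|_F\le r_0,\qquad \|V-V^0\|_{\rm op}\le\sqrt K/10,
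\]
and each matrix $A$ has full row rank is a global minimum.
\end{theorem}

This architecture and rank condition appear in the work of Nguyen and Hein \cite{NH}, who use analytic activations and a layer of about $N$ neurons. Here the width $N^{1+o(1)}M/d$ suffices, and nonsmooth minima are included.

\section{Conclusion}

Near a random initialization, the kinks of a ReLU network cost only a factor $N^{o(1)}$ over the parameter count suggested by linear algebra. Above that size, dead data points are the only source of sub-optimal critical points of the hinge loss, and leaky ReLUs remove them.

The results are asymptotic, and they assume Gaussian inputs and a first layer without biases. We have not proved that the flow reaches exactly zero hinge or square loss at this size, although for leaky ReLUs Theorem \ref{leaky} supplies a descent path and excludes sub-optimal critical points in $\B$. We also give no quantitative step size. Networks with several wide layers remain open.

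\begin{thebibliography}{99}\small
\bibitem{AC} J.-P. Aubin and A. Cellina. \emph{Differential Inclusions}. Springer, 1984.
\bibitem{BHLM} P. Bartlett, N. Harvey, C. Liaw and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{JMLR}, 2019.
\bibitem{BAM} S. Bombari, M. H. Amani and M. Mondelli. Memorization and optimization in deep neural networks with minimum over-parameterization. arXiv:2205.10217.
\bibitem{Cl} F. Clarke. \emph{Optimization and Nonsmooth Analysis}. Wiley, 1983.
\bibitem{DBP} L. Dana, F. Bach and L. Pillaud-Vivien. Convergence of shallow ReLU networks on weakly interacting data. arXiv:2502.16977.
\bibitem{Dan} A. Daniely. Neural networks learning and memorization with (almost) no over-parameterization. arXiv:1911.09873.
\bibitem{DS} K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. \emph{Handbook of the Geometry of Banach Spaces}, 2001.
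\bibitem{Go} W. T. Gowers. A new proof of Szemer\'edi's theorem. \emph{GAFA}, 2001.
\bibitem{JT} Z. Ji and M. Telgarsky. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. arXiv:1909.12292.
\bibitem{KMTM} K. Karhadkar, M. Murray, H. Tseran and G. Mont\'ufar. Mildly overparameterized ReLU networks have a favorable loss landscape. \emph{TMLR}, 2024.
\bibitem{LvB} T. Laurent and J. von Brecht. The multilinear structure of ReLU networks. \emph{ICML}, 2018.
\bibitem{Lo} M. Lotz. On the volume of tubular neighborhoods of real algebraic varieties. \emph{Proc. AMS}, 2015.
\bibitem{LL} K. Lyu and J. Li. Gradient descent maximizes the margin of homogeneous neural networks. \emph{ICLR}, 2020.
\bibitem{Ma} B. Maurey. Some deviation inequalities. \emph{GAFA}, 1991.
\bibitem{MZ} A. Montanari and Y. Zhong. The interpolation phase transition in neural networks: memorization and generalization under lazy training. \emph{Ann. Statist.}, 2022.
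\bibitem{MOSW} A. Munteanu, S. Omlor, Z. Song and D. Woodruff. Bounding the width of neural networks via coupled initialization: a worst case analysis. arXiv:2206.12802.
\bibitem{Ng} Q. Nguyen. On the proof of global convergence of gradient descent for deep ReLU networks with linear widths. arXiv:2101.09612.
\bibitem{NH} Q. Nguyen and M. Hein. The loss surface of deep and wide neural networks. \emph{ICML}, 2017.
\bibitem{OS} S. Oymak and M. Soltanolkotabi. Towards moderate overparameterization: global convergence guarantees for training shallow neural networks. arXiv:1902.04674.
\bibitem{Po} B. Pourciau. Analysis and optimization of Lipschitz continuous mappings. \emph{J. Optim. Theory Appl.}, 1977.
\bibitem{RV} M. Rudelson and R. Vershynin. The Littlewood--Offord problem and invertibility of random matrices. \emph{Adv. Math.}, 2008.
\bibitem{SC} D. Soudry and Y. Carmon. No bad local minima: data independent training error guarantees for multilayer neural networks. Preprint, 2016.
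\bibitem{SH} D. Soudry and E. Hoffer. Exponentially vanishing sub-optimal local minima in multilayer neural networks. Preprint, 2017.
\bibitem{Tel} M. Telgarsky. Feature selection with gradient descent on two-layer networks in low-rotation regimes. arXiv:2208.02789.
\bibitem{YC} Y. Yomdin and G. Comte. \emph{Tame Geometry with Application in Smooth Analysis}. Springer, 2004.
\bibitem{YSJ} C. Yun, S. Sra and A. Jadbabaie. Small nonlinearities in activation functions create bad local minima in neural networks. arXiv:1802.03487.
\end{thebibliography}

\newpage
\begin{center}{\Large\bf Appendix: Proofs}\end{center}
\setcounter{equation}{99}
\setcounter{lemma}{99}

Auxiliary lemmas and equations are numbered from 100. The letters $C,c$ denote positive absolute constants. Since $N$ is large, a constant times a fixed power of $L$ is at most $R$, a fixed power of $R$ is at most $\sqrt N$, and a fixed power of $N$ is at most $e^{R/2}$.

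\section*{Proofs for Section 2: Structure of the Gradient}

Set
\[
T=R^{16},\qquad \rho=T^{-2}R^{-2}=R^{-34},\qquad q=\lceil\sqrt L\rceil+1,\qquad p=2\lceil L\rceil .
\]
Then $2^q\le R$ and $R^{q-1}\ge N$. Let $\gamma=\mathcal N(0,I_d/d)$. Write $X_I$ for the matrix with columns $x_i$, $i\in I$, and $X$ for the full matrix. Call $\lambda$ \emph{spread} if $\|\lambda\|=1$ and $\|\lambda\|_\infty\le R/\sqrt d$. We use Gaussian concentration in the following form \cite{Ma}. If $z\sim\mathcal N(0,a^2I)$ and $S$ is a Borel set, then
\begin{equation}\label{iso}
\Prob(z\in S)\,\Prob(\dist(z,S)\ge t)\le e^{-t^2/(4a^2)}.
\end{equation}

Fix a smooth even $\chi:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Define
\[
\varphi(t)=\frac1\pi\int_\R\chi(\xi/T)\frac{\sin\xi t}{\xi}\,d\xi,\qquad \psi=\sign-\varphi,\qquad F(w)=\sum_i\lambda_i\varphi(\ip w{x_i})x_i .
\]
Here $\varphi'(t)=2Tk(Tt)$ for a fixed even Schwartz function $k$ of integral one. Hence
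\begin{equation}\label{phi}
|\psi(t)|\le C(1+T|t|)^{-2},\qquad |\varphi^{(j)}|\le(2T)^j\quad(j\ge1).
\end{equation}
The Fourier transform $\hat\psi(\xi)=2(1-\chi(\xi/T))/(\mathrm i\xi)$ is bounded by $1$ and vanishes on $[-T,T]$.

Fix an $N^{-10}$-net $\mathcal W$ of $\{1/2\le\|w\|\le2\}$ with at most $(5N^{10})^d$ points, and a $\frac14$-net $\mathcal U$ of the unit sphere with at most $9^d$ points. Nets are always subsets of the sets they approximate.

\begin{lemma}[The Data]\label{data}
With high probability the following hold.
\begin{enumerate}
\item[(a)] $\|X\|\le3\sqrt N$, and $\|X_I\|\le C(\sqrt d+\sqrt{|I|L})$ for all $I$. If $|I|\le2d/R$, all singular values of $X_I$ lie in $[0.9\sqrt d,1.1\sqrt d]$.
\item[(b)] For every unit vector $u$, the sum of $\ip u{x_i}^2$ over those $i$ with $|\ip u{x_i}|>L$ is at most $Cd$.
\item[(c)] For each $w\in\mathcal W$, at most $2d$ indices satisfy $|\ip w{x_i}|\le N^{-9}$.
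\end{enumerate}
\end{lemma}

\begin{proof}
A $d\times j$ Gaussian matrix has largest singular value at most $\sqrt d+\sqrt j+t$ and smallest at least $\sqrt d-\sqrt j-t$, except with probability $2e^{-t^2/2}$ \cite{DS}. Take $t=\sqrt N$ for $X$. For the at most $N^j$ sets of size $j$, take $t=\sqrt{6jL}$. This proves (a).

In (b) let $J$ be the set of indices and $\Sigma$ the sum. Then $\Sigma\le C(d+|J|L)$ by (a), and $|J|L\le\Sigma/L$. For (c), the failure probability is at most $(5N^{10})^d(2N^{-8})^{2d}$.
\end{proof}

We work on this event from now on. A residual chosen after seeing the data can correlate strongly with any one feature. The next lemma shows that it cannot do so with many nearly independent features.

\begin{lemma}[A Short List of Exceptions]\label{list}
Let $\mathcal F$ be a deterministic indexed family of at most $e^{dL^2}$ measurable functions on $\R^d$. Suppose each satisfies $|h(x)|\le\max\{L^2,\ip ux^2,\ip{u'}x^2\}$ for some unit vectors $u,u'$ depending on $h$. Let ``separated'' be a symmetric, irreflexive relation on $\mathcal F$. Put $t_r=A\sqrt r+B$ with $A\ge0$ and $B\ge L^2$. Suppose that every signed sum $\Psi=\sum_{k\le r}\pm h_k$ of $r\le N$ pairwise separated members satisfies
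\[
\Prob(|\Psi(x)|>t_r)\le N^{-2},\qquad x\sim\mathcal N(0,I_d).
\]
Then, with high probability, for every $\lambda\in\R^N$ there is a list of at most $N^2$ members such that each $h$ separated from all of them obeys
\[
\Big|\sum_i\lambda_ih(x_i)\Big|\le R\big(A\sqrt d\,\|\lambda\|+(A+B)\,d\,\|\lambda\|_\infty\big).
\]
\end{lemma}

\begin{proof}
For a fixed $\Psi$, the probability that $|\Psi(x_i)|>t_r$ for more than $rdL^2$ indices is at most $N^{-rdL^2}$. There are at most $(2e^{dL^2})^r$ signed sums of length $r$. So with high probability this happens for no $\Psi$ and no $r$.

Let $e_r$ be the maximum of $\sum_i(|\Psi(x_i)|-t_r)_+$ over such sums of length $r$. Lemma \ref{data}(b) gives $e_1\le Cd$. Splitting $\Psi=\Psi_1+\Psi_2$ into halves gives
\[
(|\Psi|-t_r)_+\le(|\Psi_1|-t_{r/2})_++(|\Psi_2|-t_{r/2})_++2t_r\mathbf 1\{|\Psi|>t_r\}.
\]
Thus $e_r\le2e_{r/2}+2rdL^2t_r$, and $e_r\le CrdL^3t_r$ when $r$ is a power of two.

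First suppose that $\|\lambda\|_\infty\le1$ and that $\lambda$ is supported on $n$ indices. Choose a power of two with $n/d\le r\le1+2n/d$. For pairwise separated $h_1,\dots,h_r$, a suitable choice of signs gives
\[
\frac1r\sum_k\Big|\sum_i\lambda_ih_k(x_i)\Big|\le\frac{nt_r+e_r}r\le CL^3\big(A\sqrt{dn}+(A+B)d\big).
\]
Among the members $h$ for which $|\sum_i\lambda_ih(x_i)|$ exceeds the right side, take a maximal pairwise separated family. It has fewer than $r\le N$ members. By maximality, any $h$ separated from all of them obeys the bound.

For general $\lambda$, order the entries by decreasing modulus and form the blocks of ranks $[2^j,2^{j+1})$. There are at most $2L$ blocks. The entries of block $j$ are bounded by $\min(\|\lambda\|_\infty,2^{-j/2}\|\lambda\|)$. Add the bounds for the blocks and join their lists.
\end{proof}

In both applications we expand $\E\Psi^p$ over tuples $(k_1,\dots,k_p)\in[r]^p$. A position $j$ is \emph{lone} if $k_j$ occurs only once in the tuple. Markov's inequality gives $\Prob(|\Psi|>e\|\Psi\|_p)\le N^{-2}$.

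\begin{lemma}[High Frequencies]\label{high}
With high probability, for every spread $\lambda$ there is a set of $\gamma$-measure at least $1-e^{-d/R^{70}}$ whose points $w^0$ have the following property. If $\|w-w^0\|\le\rho/10$ and $a_i\in\partial|\cdot|(\ip w{x_i})$, then $\|w\|\le2$ and
\[
\Big\|\sum_i\lambda_ia_ix_i-F(w)\Big\|\le R^{-2}\sqrt d .
\]
\end{lemma}

\begin{proof}
STEP 1: moments. Consider $h(x)=\psi(\ip wx)\ip ux$ for $w\in\mathcal W$ and $u\in\mathcal U$. Call two members separated if $|\ip w{w'}|\le\rho$. The Gram matrix of at most $p$ pairwise separated vectors $w$ has least eigenvalue at least $1/8$.

Suppose a tuple has a lone position, with vector $w$. Choose a unit vector $u_0$ orthogonal to the other vectors $w'$ of the tuple, with $b=\ip{u_0}w\ge1/3$. Write $x=x'+\zeta u_0$ with $x'\perp u_0$, and condition on $x'$. The other factors $\psi$ are then constant. The product of the $p$ linear factors is a polynomial in $\zeta$, and the sum of the moduli of its coefficients has expectation at most $(Cp)^p$. For $j\le p$ we have $|\E\zeta^je^{\mathrm it\zeta}|\le(|t|+p)^pe^{-t^2/2}$. Therefore, for every $a$,
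\[
|\E\,\psi(a+b\zeta)\zeta^j|\le\int_{|\xi|\ge T}(b|\xi|+p)^pe^{-b^2\xi^2/2}\,d\xi\le e^{-T}.
\]
All these tuples together contribute at most $(CNp)^pe^{-T}\le1$.

A tuple with no lone position has $l\le p/2$ distinct values, and there are at most $r^lp^p$ such tuples for each $l$. The $l$ variables $\ip wx$ have joint density at most $C^l$, and $\int\psi^2\le C/T$. By Cauchy--Schwarz the tuple contributes at most $C^pT^{-l/2}p^{p/2}$. Hence
\[
\|\Psi\|_p\le Cp^{3/2}(1+T^{-1/4}\sqrt r),
\]
and Lemma \ref{list} applies with $A=L^2R^{-4}$ and $B=L^2$.

STEP 2: small entries. Let $I$ index the $\min(N,\lceil R^8d\rceil)$ entries of $\lambda$ of largest modulus, and let $\lambda'=\lambda\mathbf 1_{I^c}$. Then $\|\lambda'\|_\infty\le R^{-4}/\sqrt d$. Take the list for $\lambda'$. Require that $|\|w^0\|-1|\le1/4$ and that $|\ip{w^0}{w^*}|\le\rho/2$ for each listed vector $w^*$. This excludes measure at most $CN^2e^{-c\rho^2d}$.

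The point $w'\in\mathcal W$ nearest to $w$ is then separated from the list. Maximizing over $u\in\mathcal U$ gives
\[
\Big\|\sum_i\lambda_i'\psi(\ip{w'}{x_i})x_i\Big\|\le6L^2R^{-3}\sqrt d .
\]
Outside the at most $2d$ indices of Lemma \ref{data}(c), we have $a_i=\sign\ip{w'}{x_i}$. There $a_i-\varphi(\ip w{x_i})$ differs from $\psi(\ip{w'}{x_i})$ by at most $2TN^{-9}$, which changes the sum by at most $1$. The excepted indices change it by at most $C\sqrt{dL}\cdot\sqrt{2d}\,\|\lambda'\|_\infty\le CR^{-4}\sqrt{dL}$.

STEP 3: large entries. Put $f(w)=\sum_i\lambda_i^2(1+T|\ip w{x_i}|)^{-2}$. Then $\E_\gamma f\le C/T$. By Lemma \ref{data}(b), the Lipschitz constant of $f$ is at most
\[
2T\sup_{\|u\|=1}\sum_i\lambda_i^2|\ip u{x_i}|\le2T(L+Cd\|\lambda\|_\infty^2)\le\frac C{T\rho}.
\]
Require also that $w^0$ lie within $\rho/2$ of $\{f\le2\E_\gamma f\}$. By \eqref{iso} this excludes measure at most $2e^{-\rho^2d/16}$. Now $f(w)\le C/T$, so by \eqref{phi}
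\[
\Big\|\sum_{i\in I}\lambda_i\big(a_i-\varphi(\ip w{x_i})\big)x_i\Big\|\le C\|X_I\|\sqrt{f(w)}\le CR^{-4}\sqrt{dL}.
\]
Adding the estimates proves the lemma.
\end{proof}

For $E\subset[N]$ let $\Pi_E$ be the orthogonal projection onto the orthogonal complement of $\{x_i:i\in E\}$. The components of $F$ of low polynomial degree can be very large, which prevents a direct use of concentration. We remove them by repeated differencing, using the box inequality familiar from \cite{Go}.

\begin{lemma}[Low Frequencies]\label{low}
With high probability, for every $E$ with $|E|\le s$, every spread $\lambda$ vanishing on $E$, and every $b\in\R^d$, the set
\[
S=\{w:\|\Pi_E(F(w)+b)\|\le\sqrt d/R\}
\]
has $\gamma(S)\le e^{-d/R^{202}}$.
\end{lemma}

\begin{proof}
A \emph{box} is a tuple $z=(z_a^0,z_a^1)_{a\le q}\in\R^{2qd}$. Its vertices are $z^\eps=\sum_az_a^{\eps_a}$ for $\eps\in\{0,1\}^q$. Put
\[
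\Theta(z)=\sum_\eps(-1)^{|\eps|}F(z^\eps).
\]
A random box has independent $\mathcal N(0,I_d/(qd))$ components, so each vertex has law $\gamma$. Applying Cauchy--Schwarz once for each $a$ shows that all vertices lie in $S$ with probability at least $\gamma(S)^{2^q}$. The alternating sum cancels $b$, and $2^q\le R$. Thus
\begin{equation}\label{box}
\gamma(S)^{2^q}\le\Prob\big(\|\Pi_E\Theta(z)\|\le\sqrt d\big).
\end{equation}

STEP 1: the second moment of $\Pi_E\Theta$. Let $F_j$ be the component of Hermite degree $j$ of $\Pi_EF$ in $L^2(\gamma)$. Two vertices at Hamming distance $l$ have correlation $1-l/q$. Hence
\[
\E\|\Pi_E\Theta\|^2=2^q\sum_j\beta_j\,\E\|F_j\|^2,\qquad \beta_j=\sum_{l=0}^q(-1)^l\binom ql(1-l/q)^j .
\]
By inclusion and exclusion, $\beta_j$ is the probability that a random map $[j]\to[q]$ is onto. So all terms are nonnegative. Fix an odd $j\in[L,L+2]$. Then $\beta_j\ge1-qe^{-j/q}\ge1/2$.

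We bound this one term through Hadamard powers, as in \cite{OS}. Let $c_i$ be the $j$th normalized Hermite coefficient of $t\mapsto\varphi(\|x_i\|t/\sqrt d)$. The corresponding coefficient of $\sign$ has square equal to the $j$th Taylor coefficient of $\frac2\pi\arcsin$, which is at least $cj^{-3/2}$. By \eqref{phi} the two Hermite coefficients differ by at most $C/\sqrt T$, so $c_i^2\ge cL^{-3/2}$. If $\Gamma_{ii'}$ is the cosine of the angle between $x_i$ and $x_{i'}$, then
\[
\E\|F_j\|^2=\sum_{i,i'}\lambda_i\lambda_{i'}c_ic_{i'}\,\Gamma_{ii'}^{\,j}\,\ip{\Pi_Ex_i}{\Pi_Ex_{i'}}.
\]
Lemma \ref{data}(a) gives $|\Gamma_{ii'}|\le1/4$ for $i\ne i'$, and $\|\Pi_Ex_i\|\ge0.9\sqrt d$ for $i\notin E$. Since $N4^{-j}\le1/2$, the matrix $(\Gamma_{ii'}^{\,j})$ dominates $I/2$. The Schur product theorem now gives
\begin{equation}\label{second}
\E\|\Pi_E\Theta\|^2\ge c\,2^qL^{-3/2}d\ge5d .
\end{equation}

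STEP 2: features for the derivative. Call a box \emph{$\eta$-regular} if the Gram matrix of its $2q$ components is entrywise within $\eta$ of $I/q$. Call two boxes \emph{$\eta$-separated} if every inner product between a component of one and a component of the other has modulus at most $\eta$. Fix an $N^{-10}$-net of the $\rho$-regular boxes with at most $(5N^{10})^{2qd}$ points. For $z$ in this net, $a\le q$, $\iota\in\{0,1\}$ and $u,u'\in\mathcal U$, define
\[
h(x)=\frac1{2^qT}\sum_{\eps:\,\eps_a=\iota}(-1)^{|\eps|}\varphi'(\ip{z^\eps}x)\,\ip ux\ip{u'}x .
\]
Two members are separated if their boxes are $\rho$-separated. The family has at most $e^{dL^2}$ members, and $|h(x)|\le|\ip ux\ip{u'}x|$.

We can write $\varphi'(t)/(2T)=\int e^{\mathrm i\xi t}d\nu(\xi)$ with a positive measure $\nu$ of mass at most one on $[-2T,2T]$. By Cauchy's formula, $\rho\ip ux$ is the average of $(\mathrm i\zeta)^{-1}e^{\mathrm i\rho\zeta\ip ux}$ over the complex unit circle. Insert these formulas into $\E\prod_{j\le p}h_{k_j}(x)$ and integrate over $x$. The result is $\rho^{-2p}$ times an integral, against a complex measure of total variation at most one, of
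\begin{equation}\label{alt}
\operatorname*{avg}_{\eps^1,\dots,\eps^p}(-1)^{\sum_j|\eps^j|}e^{-\theta\cdot\theta/2},\qquad
\theta=\sum_j\Big(\xi_jz_{(j)}^{\eps^j}+\rho\zeta_ju_j+\rho\zeta_j'u_j'\Big).
\end{equation}
Here $z_{(j)},u_j,u_j'$ belong to $h_{k_j}$, the dot product is bilinear, and each $\eps^j$ has $q-1$ free bits.

Suppose there are $l$ lone positions. Write $\theta\cdot\theta/2=Q_0+Q_1$, where
\[
Q_0=\frac12\sum_{j\text{ lone}}\xi_j^2+\frac12\Big\|\sum_{j\text{ not lone}}\xi_jz_{(j)}^{\eps^j}\Big\|^2\ge0 .
\]
Regularity and separation give $|Q_1|\le Cp^2q^2T^2\rho\le1/R$. As a function of the $l(q-1)$ free bits at the lone positions, $Q_0$ is constant and $Q_1$ is a polynomial of degree at most two. The alternating average therefore annihilates $Q_1^m$ whenever $2m<l(q-1)$. Expanding $e^{-Q_1}$ bounds the modulus of \eqref{alt} by $eR^{-l(q-1)/2}\le eN^{-l/2}$.

At most $p^pr^{(p+l)/2}$ tuples have $l$ lone positions, and $r\le N$. Hence
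\[
\E\Psi^p\le e(p+1)(p\rho^{-2}\sqrt r)^p,
\]
and Lemma \ref{list} applies with $A=B=L^2R^{68}$.

STEP 3: concentration. Take the list for $\lambda$. Call a box \emph{good} if it is $\rho/2$-regular and $\rho/2$-separated from each listed box. Gaussian and chi-square tail bounds show that a random box fails to be good with probability at most $N^3e^{-c\rho^2d}\le e^{-d/R^{70}}$.

Let $z$ lie within $R^{-100}$ of a good box. Then $z$ is $\rho$-regular, and its nearest net point $z'$ is $\rho$-separated from the list. So every $h$ built from $z'$ satisfies $|\sum_i\lambda_ih(x_i)|\le3L^2R^{70}\sqrt d$. This sum, multiplied by $2^qT$, is the derivative of $\ip u\Theta$ at $z'$ in the direction $u'$ of the variable $z_a^\iota$. Maximizing over the nets and combining the $2q$ variables gives
\[
\|D\Theta(z')\|\le C\sqrt q\,2^qTL^2R^{70}\sqrt d .
\]
By \eqref{phi}, $\|D^2\Theta\|\le N^3$ everywhere. It follows that $\|D\Theta(z)\|\le R^{88}\sqrt d$.

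Let $S'$ be the set of good boxes with $\|\Pi_E\Theta\|\le\sqrt d$. Integrating along segments gives $\|\Pi_E\Theta\|\le2\sqrt d$ within distance $R^{-100}$ of $S'$. Since $\|\Theta\|\le N$ everywhere, \eqref{second} forces $\Prob(\dist(z,S')\ge R^{-100})\ge N^{-2}$. By \eqref{iso}, $\Prob(S')\le N^2e^{-d/R^{200}}$. The right side of \eqref{box} is thus at most $e^{-d/R^{201}}$, and the lemma follows from $2^q\le R$.
\end{proof}

The next lemma is in the spirit of the tube bounds in \cite{YC,Lo}. We need a version that loses no factor $C^d$, so we prove it directly.

\begin{lemma}[Neighborhoods of Sublevel Sets]\label{tube}
Let $Q\ge0$ be a polynomial on $\R^d$ of degree at most $D$. Suppose that $\|w\|\le6$ and $\|\nabla^2Q(w)\|\le H$ on $S=\{Q\le2\}$, where $H\ge1$. Let $m\ge1$ be an integer with $4D\delta(ed/m)^{3/2}\le1$. Then the $\delta$-neighborhood of $\{Q\le1\}$ has $\gamma$-measure at most
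\[
e^{12\delta d}\Big[\big((d+1)H\big)^m\gamma(S)+2^{-m}\Big].
\]
\end{lemma}

\begin{proof}
Put $Y=\delta^2\nabla Q/2$ and $S'=\{w\in S:\|Y(w)\|\le2\delta\}$. For $w^0$ in the neighborhood, let $w$ minimize $\|w-w^0\|^2+\delta^2Q(w)$. The minimum is at most $2\delta^2$, so $w^0=w+Y(w)$ with $w\in S'$. On $S'$ the density of $\gamma$ at $w+Y(w)$ is at most $e^{12\delta d}$ times its value at $w$. Apply the area formula and expand $\det(I+\nabla Y)$ in principal minors. The measure in question is at most
\[
e^{12\delta d}\sum_{J\subset[d]}\int_{S'}|\det(\nabla Y)_{JJ}|\,d\gamma .
\]
The terms with $|J|\le m$ sum to at most $((d+1)H)^m\gamma(S)$.

Let $|J|=j>m$, and fix the coordinates outside $J$. The map $w_J\mapsto Y_J(w)$ is polynomial of degree at most $D$. By B\'ezout's theorem, each value has at most $D^j$ preimages with nonzero Jacobian. On $S'$ its values lie in a ball of radius $2\delta$, which has volume at most $(2\delta)^j(2\pi e/j)^{j/2}$. The density of $w_J$ is at most $(d/2\pi)^{j/2}$. The area formula in these $j$ variables therefore bounds the term by $(2D\delta\sqrt{ed/j})^j$. There are at most $(ed/j)^j$ sets of size $j$, so together they contribute at most $2^{-j}$. Now sum over $j>m$.
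\end{proof}

\begin{lemma}[One Neuron]\label{one}
With high probability the following holds for every $E$ with $|E|\le s$ and every spread $\lambda$ vanishing on $E$. For $w^0$ outside a set of $\gamma$-measure at most $e^{-d/R^{204}}$,
\[
\|\Pi_Eg\|\ge R^{-3}\sqrt d\qquad\text{whenever }\|w-w^0\|\le\delta\text{ and }g\in G_\lambda(w).
\]
\end{lemma}

\begin{proof}
Put $b=\frac{1+\alpha}{1-\alpha}\sum_i\lambda_ix_i$. Every $g\in G_\lambda(w)$ equals $\frac{1-\alpha}2(\sum_i\lambda_ia_ix_i+b)$ with $a_i\in\partial|\cdot|(\ip w{x_i})$. Suppose that $w^0$ lies in the set of Lemma \ref{high} and that the conclusion fails at $w$. Then
\begin{equation}\label{fail}
\|w\|\le2,\qquad\|\Pi_E(F(w)+b)\|\le2R^{-2}\sqrt d .
\end{equation}

Let $B=R^{103}$. By Lemma \ref{data}(b), the set $J(w)=\{i:|\ip w{x_i}|>B\}$ has at most $Cd/R^{206}$ elements. There are at most $e^{d/R^{205}}$ sets $J\subset[N]$ obeying this bound. Let $\tilde\varphi$ be the Taylor polynomial of $\varphi$ at $0$ of degree $\lceil R^{120}\rceil$. Since $TB=R^{119}$, \eqref{phi} shows that $\tilde\varphi-\varphi$ and its first two derivatives have modulus at most $1/N$ on $[-4B,4B]$. For each such $J$ define
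\begin{align*}
F_J(z)&=\sum_{i\notin J}\lambda_i\tilde\varphi(\ip z{x_i})x_i,\\
Q_J(z)&=\frac{R^3}d\|\Pi_E(F_J(z)+b)\|^2+\sum_{i\notin J}\Big(\frac{\ip z{x_i}}{2B}\Big)^p+\frac{\|z\|^2}{16}.
\end{align*}
Then $Q_J$ is a nonnegative polynomial of degree at most $R^{121}$. If $|\ip z{x_i}|\le4B$ for all $i\notin J$, then
\begin{equation}\label{approx}
\|F(z)-F_J(z)\|\le\|X\|/N+C\|X_J\|\sqrt{|J|}\,\|\lambda\|_\infty\le R^{-2}\sqrt d .
\end{equation}
Together with \eqref{fail}, this gives $Q_{J(w)}(w)\le9/R+N2^{-p}+1/4\le1$. So $w^0$ lies in the $\delta$-neighborhood of some $\{Q_J\le1\}$.

On $\{Q_J\le2\}$ we have $\|z\|\le6$ and $|\ip z{x_i}|\le4B$ for $i\notin J$. Hence \eqref{approx} applies there and gives $\|\Pi_E(F(z)+b)\|\le\sqrt d/R$. By Lemma \ref{low}, $\gamma\{Q_J\le2\}\le e^{-d/R^{202}}$. On the same set $\|DF_J\|\le N^2$ and $\|D^2F_J\|\le N^3$, so $\|\nabla^2Q_J\|\le N^5$.

Apply Lemma \ref{tube} with $m=\lceil d/R^{203}\rceil$. Its condition holds because $121+\frac32\cdot203<500$. The total exceptional measure is at most
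\[
e^{-d/R^{70}}+e^{d/R^{205}+12\delta d}\big(N^{7m}e^{-d/R^{202}}+2^{-m}\big)\le e^{-d/R^{204}}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Condition on data satisfying the lemmas, and put $\kappa=R^{-204}$. We first fix a unit vector $\lambda$ and separate its sparse and spread parts, following the idea of \cite{RV}. Order the entries so that $|\lambda_1|\ge|\lambda_2|\ge\cdots$, and put $\tau_j^2=\sum_{i>j}\lambda_i^2$.

Suppose $\tau_s>N^{-4}$. Then some $0\le j<s$ has $|\lambda_{j+1}|\le R\tau_j/\sqrt d$, since otherwise $\tau_s^2\le(1-R^2/d)^s\le e^{-R/2}$. Apply Lemma \ref{one} to $E=[j]$ and the spread vector $\lambda\mathbf 1_{E^c}/\tau_j$. The projection $\Pi_E$ removes the terms of $g$ indexed by $E$, and $\tau_j\ge\tail(\lambda)$. So, except with probability $e^{-\kappa d}$ over $w_k^0$,
\begin{equation}\label{fixed}
\|g\|\ge R^{-3}\sqrt d\,\tail(\lambda)-N^{-3}\qquad\text{for all }\|w-w_k^0\|\le\delta,\ g\in G_\lambda(w).
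\end{equation}
If $\tau_s\le N^{-4}$, then \eqref{fixed} holds trivially.

Fix $1\le M\le\delta d$. Take an $N^{-5}$-net, in Frobenius norm, of the $N\times M$ matrices with orthonormal columns, and an $N^{-5}$-net of the unit sphere of $\R^M$. These can be chosen with at most $N^{6NM}$ and $N^{6M}$ points. For $A$ in the first net, call neuron $k$ bad if \eqref{fixed} fails for $\lambda=Au$ with some $u$ in the second. The neurons are bad independently, each with probability at most $N^{6M}e^{-\kappa d}\le e^{-\kappa d/2}$. More than $MK_0$ of them are bad with probability at most
\[
(Ke^{-\kappa d/2})^{MK_0}\le e^{-\kappa dMK_0/4}=e^{-R^{296}NM/4}.
\]
This permits a union bound over $A$ and $M$.

Given $U$, choose $A$ nearest to an orthonormal basis of $U$. Each unit $\lambda\in U$ is within $2N^{-5}$ of some $Au$. With the slopes $a_i$ fixed, $g$ is $3\sqrt N$-Lipschitz in $\lambda$. The function $\tail$ is $1$-Lipschitz, being the distance to the $s$-sparse vectors. So \eqref{fixed} for $Au$ implies \eqref{resp} for $\lambda$. Homogeneity completes the proof.
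\end{proof}

\begin{proof}[Proof of Corollary \ref{ellone}]
Let $E$ index the $s$ entries of $\lambda$ of largest modulus. For $g=\sum_i\lambda_ia_ix_i$ with $a_i\in[0,1]$, Lemma \ref{data}(a) gives
\begin{equation}\label{sparse}
0.9\sqrt d\,\Big(\sum_{i\in E}\lambda_i^2a_i^2\Big)^{1/2}\le\|g\|+3\sqrt N\tail(\lambda).
\end{equation}
Since $a_i\ge\alpha$, we obtain from \eqref{sparse} and then \eqref{resp} that
\[
\|\lambda\|_1\le\sqrt d\,\|\lambda\mathbf 1_E\|+\sqrt N\tail(\lambda)
\le\frac C\alpha R^3\sqrt{\frac Nd}\,\big(\|g\|+N^{-2}\|\lambda\|_1\big).
\]
The term containing $N^{-2}$ is at most $\|\lambda\|_1/2$, and $2C/\alpha\le R$.
\end{proof}

\section*{Proofs for Section 3: Critical Points}

With high probability at least $K/4$ neurons have $|v_k^0|\ge1$. Also with high probability, $K^{-1}\sum_k\ip{w_k^0}{x_i}^2\le2$ for all $i$. Given $X$ and $W^0$, each initial output is then a centered Gaussian of variance at most $2$. So we may assume $\|\hat y(\omega^0)\|_\infty\le L$.

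Let $\omega\in\B$ and $\lambda\in\R^N$. At most $K/100$ pairs $(w_k,v_k)$ have moved by more than $\delta$, and at most $K_0\le K/100$ neurons fail to be responsive to $\lambda$. Hence at least $K/5$ responsive neurons have $\|w_k-w_k^0\|\le\delta$ and $|v_k|\ge1/2$. Thus every vector $g_W=(K^{-1/2}v_kg_k)_k$ with $g_k\in G_\lambda(w_k)$ satisfies
\begin{align}
\|g_W\|&\ge\tfrac15\big(R^{-3}\sqrt d\,\tail(\lambda)-N^{-2}\|\lambda\|\big),\label{ball1}\\
\|g_W\|&\ge\mu\|\lambda\|_1\qquad\text{if }\alpha>0.\label{ball2}
\end{align}
Note also that $\mu r_0\ge R^{44}$ by \eqref{standing}.

\begin{proof}[Proof of Theorem \ref{leaky}]
At a critical point in $\B$, \eqref{ball2} gives $\lambda=0$. So $0\in\partial\ell_i(\hat y_i)$ for each $i$, which proves (i).

For (ii), keep $v=v^0$. Given $W$ and a target $z\in\R^N$, put $\eta=2\|\hat y(W)-z\|_\infty/\mu$, and suppose $\|W-W^0\|_F+\eta\le r_0$. Let $W'$ minimize
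\[
\|\hat y(W')-z\|_\infty+\tfrac\mu2\|W'-W\|_F .
\]
Then $\|W'-W\|_F\le\eta$, so $(W',v^0)\in\B$. If $\hat y(W')\ne z$, the Clarke optimality condition and the rule for a finite maximum give a vector $g_W$ at $W'$ with $\|\lambda\|_1=1$ and $\|g_W\|\le\mu/2$. This contradicts \eqref{ball2}, so $\hat y(W')=z$.

Apply this successively to $n$ equally spaced targets on the segment from $\hat y(\omega^0)$ to $y$. Since $2(R+L)/\mu<r_0$, every step is allowed. The resulting polygons, parametrized by $[0,1]$, lie in $\B$ and are $2(R+L)/\mu$-Lipschitz. A uniformly convergent subsequence as $n\to\infty$ gives the path.
\end{proof}

\begin{proof}[Proof of Theorem \ref{relu}]
For the hinge loss $|\lambda_i|\le1$, with equality at unsolved points. At a critical point in $\B$, \eqref{ball1} gives $\tail(\lambda)\le N^{-3/2}$. So every unsolved index is among the $s$ largest. If $v_k\ne0$ then $g_k=0$, and \eqref{sparse} shows that the slope $a_i$ of neuron $k$ at an unsolved point satisfies $0.9\sqrt d\,a_i\le3/N$. Thus $a_i<1$, which forces $\ip{w_k}{x_i}\le0$.
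\end{proof}

\section*{Proofs for Section 4: Training by Subgradient Flow}

The map $\G$ is locally bounded, has closed graph, and has nonempty convex values. For such maps, local solutions exist and uniform limits of Euler polygons with vanishing steps are solutions \cite{AC}.

Let $f:\R\to\R$ be convex and $z(t)$ absolutely continuous. Wherever $z$ and $f\circ z$ are differentiable, $(f\circ z)'=a\dot z$ for every $a\in\partial f(z(t))$, because $f\circ z-az$ has a minimum at that time. Applying this to $\sigma_\alpha$ and the $\ell_i$ gives $\dot\Loss=\ip g{\dot\omega}$ for every $g\in\G(\omega)$, almost everywhere. With $\Loss_0=\Loss(\omega^0)$ we get
\begin{equation}\label{energy}
\dot\Loss=-\|\dot\omega\|^2,\qquad\|\omega(t)-\omega^0\|^2\le t\Loss_0 .
\end{equation}
In particular trajectories exist for all time. Only $W$-components are used in the lower bounds below, so the arguments also cover frozen $v$.

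\begin{proof}[Proof of Theorem \ref{train}]
(i) Here $\|\lambda\|_1=\Loss$ and $\Loss_0\le N^2$. While the trajectory is in $\B$, \eqref{ball2} and \eqref{energy} give
\[
(1/\Loss)'\ge\mu^2,\qquad\mu\|\dot\omega\|\le-(\log\Loss)' .
\]
Until $\Loss$ reaches $1/3$, the length of the trajectory is at most $\log(3N^2)/\mu<r_0$, so it stays in $\B$. Hence $\Loss\le1/3$ at time $t_1=3/\mu^2$, and afterwards by monotonicity. This implies $y_i\hat y_i\ge1$ for all $i$.

For later times we use homogeneity, as in \cite{LL}. It gives $\ip{g_W}W=\sum_i\lambda_i\hat y_i\le-\Loss$. Therefore
\[
(1/\Loss)'\ge\|\omega\|^{-2}\ge(2\|\omega^0\|^2+2t\Loss_0)^{-1},
\]
and $\Loss\to0$.

For discrete steps, stop the Euler polygons on $[0,t_1]$ if they reach distance $1+\sqrt{t_1\Loss_0}$ from $\omega^0$. They are uniformly Lipschitz. As the step tends to zero, every subsequential limit is a trajectory up to its stopping time, and by \eqref{energy} it is never stopped. Its loss at $t_1$ is at most $1/3<1/e$. So for all sufficiently small steps some iterate has $\Loss<1/e$.

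(ii) Now $|\lambda_i|=\sqrt{\ell_i^2+2\ell_i}$, so $\|\lambda\|_1\ge\sqrt{\Loss^2+2\Loss}$. While the trajectory is in $\B$ and $\Loss>0$,
\[
\dot\Loss\le-2\mu^2\Loss,\qquad\mu\|\dot\omega\|\le-\big(\operatorname{arccosh}(1+\Loss)\big)' .
\]
If $\Loss$ vanishes, the trajectory stops. Since $\Loss_0\le Ne^{R+L}$, the total length is at most $2R/\mu<r_0$. The trajectory therefore stays in $\B$ and converges, and the stated rate follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{hinge}]
We have $\Loss_0\le2NL$, so by \eqref{energy} the trajectory stays in $\B$ up to time $t_*$. Moreover $\|\lambda\|\le\sqrt N$ and $\tail(\lambda)^2\ge n(t)-s$. Hence \eqref{ball1} gives $n(t)-s\le36R^6\|\dot\omega\|^2/d$. Integrating and using $\int\|\dot\omega\|^2\le2NL$, we find
\[
\frac1{t_*}\int_0^{t_*}\frac{n(t)}N\,dt\le\frac sN+\frac{144R^6L^2N}{d\,r_0^2}\le\frac d{RN}+\frac{R^{1007}N}{Kd}.\qedhere
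\]
\end{proof}

\section*{Proof for Section 5: Multi-Class and Deep Structure}

\begin{proof}[Proof of Theorem \ref{deep}]
There are at most $e^{K/10}$ sets of at most $K/50$ columns, and $M\le K/100$. Use the singular value bound from the proof of Lemma \ref{data} with $t=\sqrt K/2$. With high probability, deleting any such set from $V^0$ leaves a matrix whose least singular value is at least $\sqrt K/4$. So for every $V$ in the statement, the columns $v_k$ span $\R^M$ after any $K/50$ or fewer of them are deleted.

Consider the Lipschitz map $W\mapsto(z_1,\dots,z_N)$ with $V$ fixed. Each element of its Clarke generalized Jacobian has an adjoint of the form
\[
\Lambda\in\R^{N\times M}\ \longmapsto\ \Big(K^{-1/2}\sum_i(\Lambda v_k)_i\,a_{ik}x_i\Big)_{k\le K},\qquad a_{ik}\in\partial\sigma_\alpha(\ip{w_k}{x_i}).
\]
Suppose $\Lambda$ is mapped to zero. Apply Theorem \ref{main} to its column space, together with Corollary \ref{ellone}. It follows that $\Lambda v_k=0$ for all but $K/100+MK_0\le K/50$ indices, so $\Lambda=0$. Thus every element of the generalized Jacobian is surjective.

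Pourciau's interior mapping theorem \cite{Po} states that a locally Lipschitz map with this property at a point sends each neighborhood of that point onto a neighborhood of its image. The map $h$ is open as well, being a composition of homeomorphisms and surjective affine maps. So at a local minimum of $\Loss$, the outputs $(\hat y_1,\dots,\hat y_N)$ locally minimize the convex function $\sum_i\ell_i$ over all output vectors. They therefore minimize it globally.
\end{proof}

\end{document}
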